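# Momentum can hold a zigzag back: a sharp comparison of Hamiltonian and Markovian zigzag samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian zigzag carries momentum magnitudes that the Markovian zigzag process discards, and this memory has been credited with suppressing random-walk behavior. We determine, up to logarithms, how large a disadvantage the same memory can be. We measure each sampler by its simulation time divided by its spectral gap, optimized over the distribution of the time between full refreshments. For a regular target whose log-density has a bounded gradient, with time expressed in units of that bound, we prove that a Markovian cost $N$ implies a Hamiltonian cost $O(N^{3/2}\log^2 N)$. The constant is universal and no convexity is assumed. Existing arguments give only the exponent $2$. We then construct smooth, non-log-concave hierarchical targets of growing dimension that attain the exponent $3/2$. On them an adiabatic invariant traps Hamiltonian zigzag, and no rule for choosing the integration time, including the no-U-turn rule, avoids the slowdown. In the opposite direction the sharp exponent is $2$. Momentum can thus take a square root off the cost, or raise it to the power $3/2$, and no more.

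## 1 Introduction

The zigzag process (Bierkens et al., 2019) and Hamiltonian Monte Carlo (HMC; Duane et al., 1987) both use an auxiliary variable to keep a sampler moving in one direction. Nishimura et al. (2021) found a precise link between them. Under Laplace momentum, Hamiltonian dynamics follows a zigzag path. This *Hamiltonian zigzag* converges to the *Markovian zigzag* process when the momentum magnitudes are resampled ever more often and the signs are kept.

They conclude that, with a suitable refreshment schedule, Hamiltonian zigzag is all but assured to do better. The limit theorem, however, concerns sign-preserving refreshment, while the samplers they deploy redraw the whole momentum at each iteration. For these *zigzag HMC* samplers their evidence is empirical. On Gaussian and truncated Gaussian targets, zigzag HMC wins by factors in the hundreds and loses by at most small factors. How far can this advantage be turned into a theorem?

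Existing theory gives a coarse answer. Hypocoercive estimates show that suitably refreshed kinetic samplers are at least as fast as a diffusion (Dolbeault et al., 2015; Andrieu et al., 2021; Lu and Wang, 2022). Bounds for lifted processes show that they gain at most a square root over it (Chen et al., 1999; Eberle and Lörler, 2024). These arguments carry over to Laplace momentum and bound the cost of either zigzag by the square of the other's. On log-concave targets they also show that zigzag HMC loses at most a constant factor. The Markovian process, for its part, is known to be diffusive along oblique Gaussian ridges (Bierkens et al., 2023; Lu and Luo, 2026). Direct comparisons of non-reversible samplers exist, for instance between Markovian zigzags with different switching rates (Andrieu and Livingstone, 2021). We know of none between the two zigzags, and of no earlier target on which the Markovian one wins by a polynomial factor against every choice of integration time.

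This article identifies the worst case. When the total switching rate is uniformly bounded, we prove that the cost of zigzag HMC is at most the $3/2$ power of the Markovian cost, times a squared logarithm. One explicit distribution of integration times achieves this. The same holds for potentials with bounded Hessian, with a constant depending on the dimension. The proof compares the two dynamics directly, one observable at a time.

We then show that the exponent $3/2$ cannot be lowered in the bounded-rate class. Our example is a hierarchical model in which many parameters jointly determine the variance of a few others. Markovian zigzag crosses it ballistically, up to logarithmic factors. Zigzag HMC is reduced to a random walk, precisely because it remembers its momentum magnitudes.

All results concern exactly simulated dynamics at stationarity, on unconstrained spaces and with unit speed in each coordinate.

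## 2 Two zigzags and their costs

### 2.1 Dynamics

Let $\pi(x)\propto e^{-U(x)}$ be a probability density on $\mathbb R^d$. Hamiltonian zigzag augments $x$ with a momentum $p$ of density $\propto e^{-|p|_1}$ and solves
$$
\dot x=v:=\operatorname{sign}(p),\qquad \dot p=-\nabla U(x).
$$
We assume throughout that $U\in C^2$ and that the sets $\{\partial_iU=0\}$ are differentiable manifolds of dimension at most $d-1$. By Theorem 2.1 of Nishimura et al. (2021), the equation then defines, off a null set, a time-reversible flow that preserves the joint law of $(x,p)$.

Markovian zigzag moves with velocity $v\in\{\pm1\}^d$ and flips $v_i$ at rate $\lambda_i=[v_i\partial_iU(x)]^+$. It preserves $\pi\otimes\mathrm{Unif}\{\pm1\}^d$ and has generator
$$
\mathcal Lh=v\cdot\nabla h+\sum_i\lambda_iD_ih,
$$
where $D_ih$ is the change in $h(x,v)$ when $v_i$ is flipped. The pair $(x,v)$ has the same stationary law under both zigzags. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the stationary $L^2$ norm and inner product.

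To fix a unit of time, we impose one of two conditions:
$$
\textbf{(A)}\quad \sup_x|\nabla U(x)|_1\le\Lambda,
\qquad\qquad
\textbf{(B)}\quad \sup_x|\nabla^2U(x)|_{\rm op}\le\Lambda^2 .
$$
Under (A), Markovian zigzag can be simulated by thinning a Poisson process of rate $\Lambda$, and both zigzags switch velocity at mean rate at most $\Lambda/2$ (Section S2). Condition (B) admits Gaussian tails. The letters $C$ and $c$ denote positive constants. They are universal, except that under (B) they may depend on $d$.

### 2.2 Efficiency metric

We turn both dynamics into samplers in the same way. An iteration draws a fresh momentum or velocity, draws an independent duration from a law $\nu$ on $(0,\infty)$ with finite mean, and runs the dynamics for that duration. In both cases the positions form a $\pi$-reversible chain.

For $f\in L^2(\pi)$ and either stationary dynamics, define
$$
J(f,t)=\mathbb E\big[f(x_t)-f(x_0)\big]^2,\qquad
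R(f,\nu)=\frac{\int J(f,t)\,\nu(dt)}{\int t\,\nu(dt)},\qquad
\tau(\nu)=\sup_f\frac{2\operatorname{Var}f}{R(f,\nu)} .
$$
Thus $R$ is the expected squared jump per unit time, and $\tau(\nu)$ is the mean duration of an iteration divided by the spectral gap. If the gap is at most one, $\tau(\nu)$ is within a factor of two of the time per effective sample for the worst observable.

Subscripts H and M indicate the dynamics. The optimally tuned costs are
$$
\tau_{\rm H}=\inf_\nu\tau_{\rm H}(\nu),\qquad \tau_{\rm M}=\inf_\nu\tau_{\rm M}(\nu),\qquad
N_{\rm H}=2+\Lambda\tau_{\rm H},\qquad N_{\rm M}=2+\Lambda\tau_{\rm M}.
$$
The definition also gives credit to Markovian zigzag run without refreshment. If its autocorrelation at lag $T$ is at most $1/2$ for every $f$, then $\tau_{\rm M}\le2T$.

## 3 How much momentum can cost

### 3.1 Persistence inherited from Markovian zigzag

We first explain the exponent informally. Suppose that Markovian zigzag crosses the target ballistically in $N$ velocity switches. Its sense of direction is then recorded by a function $h(x,v)$ of order one that survives $N$ switches. Since the switches are random, their effects add in quadrature, and each may change $h$ by about $N^{-1/2}$.

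Now follow the same function along Hamiltonian zigzag. The switches occur at the same places on average and change $h$ by the same amounts, but the changes may now all have one sign. Even so, $h$ survives $N^{1/2}$ switches. One HMC iteration can therefore cover a fraction $N^{-1/2}$ of the distance, and a random walk with such steps needs $N$ iterations. The total is $N^{3/2}$.

The difficulty is that Hamiltonian switches can occur in dense clusters, and we control only their mean number. The following estimate requires nothing more.

**Lemma 3.1.** *Assume (A) or (B), and let $h(x,v)$ be Lipschitz in $x$ with compact support. Along stationary Hamiltonian zigzag, for all $t\ge0$,*
$$
\mathbb E\big[h(x_t,v_t)-h(x_0,v_0)\big]^2\le C\,t\,\|h\|\Big(\|\mathcal Lh\|+\sqrt{\Lambda\,\mathcal E(h)}\Big),
$$
*where $\mathcal E(h)=-\langle h,\mathcal Lh\rangle$ is the Dirichlet form of Markovian zigzag.*

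### 3.2 A three-halves law

Lemma 3.1 does not say on which time scale Hamiltonian zigzag makes its progress, so we share the effort equally among scales. For an integer $\ell\ge0$, let $\nu_\ell$ be the following law. Choose $j\in\{0,\dots,\ell\}$ with probability proportional to $2^{-j}$, and then draw an exponential duration of mean $2^j/\Lambda$. This combines the random durations of Bou-Rabee and Sanz-Serna (2017) with the restart principle of Luby et al. (1993).

**Theorem 3.2 (Comparison for each observable).** *Assume (A) or (B). If $1\le\Lambda T\le4^\ell$, then for every $f\in L^2(\pi)$,*
$$
\frac{J_{\rm M}(f,T)}{T}\le C(\ell+1)^2\sqrt{\Lambda T}\;R_{\rm H}(f,\nu_\ell).
$$

**Theorem 3.3 (Comparison of costs).** *Assume (A) or (B). Whenever $4^\ell\ge2N_{\rm M}$, we have $\Lambda\tau_{\rm H}(\nu_\ell)\le C(\ell+1)^2N_{\rm M}^{3/2}$. In particular,*
$$
N_{\rm H}\le C\,N_{\rm M}^{3/2}\log^2N_{\rm M}. \tag{1}
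$$
*In the other direction,*
$$
N_{\rm M}\le C\,N_{\rm H}^2. \tag{2}
$$

The schedule $\nu_\ell$ needs little tuning, since overestimating $N_{\rm M}$ by a fixed power changes the bound only by a constant factor. Inequality (2) follows from the standard arguments recalled in Section 1 and is included to complete the picture. The proofs are in Supplement Sections S1 and S2.

## 4 Targets attaining the two extremes

### 4.1 A hierarchical target that traps Hamiltonian zigzag

Let $K$ be a large integer and $n=\lceil\log^2K\rceil$. The parameters are $x\in\mathbb R^K$ and $y\in\mathbb R^n$. The $x_i$ are independent with scale $K$, and their average determines the precision of $y$:
$$
\theta=\frac1K\sum_ix_i,\qquad s(\theta)=\frac{3+\cos\theta}{4},\qquad\kappa(\theta)=s(\theta)^{-3}\in[1,8].
$$
Given $x$, the $y_j$ are essentially independent $\mathcal N(0,1/\kappa(\theta))$ variables, with their far tails modified so that (A) holds. Fix a smooth even function $\eta:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define $W(z,\theta)$ for $z\in\mathbb R$ by $W(0,\theta)=0$ and
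$$
\partial_zW(z,\theta)=\eta(z/n)\,\kappa(\theta)z+\{1-\eta(z/n)\}\,n\operatorname{sign}(z).
$$
With $Z(\theta)=\int e^{-W(z,\theta)}dz$, the potential is
$$
U(x,y)=\sum_{i=1}^K\sqrt{1+(x_i/K)^2}+\sum_{j=1}^nW(y_j,\theta)+n\log Z(\theta). \tag{3}
$$

The average $\theta$ has standard deviation of order $K^{1/2}$ and typical speed $K^{-1/2}$, so a ballistic crossing takes time $K$. Under Markovian zigzag, $y$ keeps equilibrating to the current precision. Its force on $\theta$ averages out, and $\theta$ travels almost freely.

Under Hamiltonian zigzag, let $H$ be the energy of the $y$ block. Because $\theta$ moves slowly, the product $s(\theta)H$ is nearly conserved. It is an adiabatic invariant in the sense of classical mechanics (Arnold et al., 2006). Stationarity, on the other hand, keeps $H$ close to $3n/2$. The two constraints confine $\theta$ to one period of $s$ for a long time. An iteration spends time $K^{1/2}$ to move $\theta$ by order one, and $K$ such iterations are needed.

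**Theorem 4.1 (Momentum attains the exponent $3/2$).** *For all large $K$, the potential (3) is smooth, meets the standing assumption of Section 2.1, and satisfies (A) with $\Lambda=Cn^3$. Moreover:*

1. *Markovian zigzag has $\tau_{\rm M}\le K(\log K)^C$.*
2. *Zigzag HMC has $\tau_{\rm H}\ge K^{3/2}(\log K)^{-C}$.*
3. *Consider any $\pi$-invariant transition that draws a fresh momentum and moves to the position of Hamiltonian zigzag at a time $t\in\mathbb R$, chosen by an arbitrary, possibly randomized, rule. Let $M$ be the number of velocity switches between times $0$ and $t$. At stationarity,*
$$
1-\operatorname{Corr}(\theta_0,\theta_t)\le K^{-3/2}(\log K)^C\,\mathbb E(1+M).
$$

Parts 1 and 2 show that (1) is sharp up to logarithms under (A). Part 3 covers zigzag HMC with the no-U-turn algorithm of Hoffman and Gelman (2014), even if the discarded parts of its trajectories are free of charge. The proof is in Section S3.

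Energy conservation is known to slow HMC on hierarchical models, since one iteration can change the potential only by the available kinetic energy (Betancourt and Girolami, 2015). The obstruction here is different. The total kinetic energy fluctuates by $K^{1/2}$, far more than the $O(n)$ needed to cross a period of $s$. The nearly conserved quantity belongs to a small block of the parameters.

### 4.2 A ridge that slows Markovian zigzag

The other extreme is the phenomenon observed by Nishimura et al. (2021) and analyzed for the Markovian process by Bierkens et al. (2023). We record a version satisfying (A), proved in Section S4.

**Proposition 4.2.** *For $K\ge1$, let*
$$
U(x_1,x_2)=\sqrt{K^{-4}+(x_1-x_2)^2}+\sqrt{1+(x_1+x_2)^2/K^2}.
$$
*Then (A) holds with $\Lambda=4$, while $\tau_{\rm H}\le CK$ and $\tau_{\rm M}\ge cK^2$.*

## 5 Discussion

Under a uniform bound on the switching rate, and up to constants and logarithms, the Hamiltonian cost lies between $N_{\rm M}^{1/2}$ and $N_{\rm M}^{3/2}$, and both ends are reached. The case for momentum made by Nishimura et al. (2021) therefore cannot be extended to a general dominance of zigzag HMC. What does extend is a guarantee strictly better than the quadratic one.

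Theorem 4.1 does not conflict with their limit theorem. It suggests that sign-preserving refreshment, which they use as a theoretical device, deserves attention as an algorithm. Resampling the magnitudes destroys the adiabatic invariant while keeping the direction of travel. A full refreshment destroys both.

Several questions remain open. Our extremal targets have growing dimension, and we do not know the sharp exponent in a fixed dimension. We have not determined whether the logarithms in (1) are necessary, nor compared the samplers when each may choose its own preconditioner. Finally, the proof of Lemma 3.1 rests mainly on the two dynamics having the same stationary flux of switches. We expect an analogue for the bouncy Hamiltonian dynamics of Chin and Nishimura (2024).

---

# Supplement

## S1 Proof of Theorems 3.2 and 3.3

Write $\Delta_U=\Delta-\nabla U\cdot\nabla$ and $\bar J(f,\gamma)=\int_0^\infty\gamma e^{-\gamma t}J(f,t)\,dt$. We use three standard facts.

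First, $J(\cdot,t)^{1/2}$ is a seminorm. For either zigzag, stationarity gives
$$
J(f,t)\le4\operatorname{Var}f,\qquad J(f,t)\le t^2\|\nabla f\|^2, \tag{S1}
$$
the latter for $C^1$ functions.

Second, $\Delta_U$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$ whenever $U$ is locally Lipschitz (Wielens, 1985). For each $\gamma>0$, the functions $\varphi-\gamma^{-2}\Delta_U\varphi$ with $\varphi\in C_c^\infty$ are therefore dense in $L^2(\pi)$.

Third, integration by parts gives $\mathbb E\,\mathcal Lh=0$ for Lipschitz $h$ of compact support. Applying this to $h^2$ and to $\varphi h$ yields
$$
\mathcal E(h)=\tfrac12\sum_i\mathbb E\big[\lambda_i(D_ih)^2\big]=\tfrac14\sum_i\mathbb E\big[|\partial_iU|(D_ih)^2\big],
\qquad
-\langle\varphi,\mathcal Lh\rangle=\langle v\cdot\nabla\varphi,h\rangle. \tag{S2}
$$

The next lemma, proved in Section S2, lets us replace an observable by a smooth one. It adapts the argument of Dolbeault et al. (2015).

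**Lemma S1.** *Let $\varphi\in C_c^\infty$ and $f=\varphi-\gamma^{-2}\Delta_U\varphi$. The inequality*
$$
\|f-\varphi\|^2+\gamma^{-2}\|\nabla\varphi\|^2\le C\bar J(f,\gamma)
$$
*holds for both zigzags if (A) or (B) holds and $\gamma=\Lambda$. If $U$ is convex, it holds for Hamiltonian zigzag and every $\gamma>0$, with a universal constant.*

*Proof of the theorems.* Rescale space and time so that $\Lambda=1$. By density it suffices to consider $f=\varphi-\Delta_U\varphi$ with $0\ne\varphi\in C_c^\infty$. Fix $1\le N\le4^\ell$ and put
$$
\sigma^2=\max\Big\{\|\nabla\varphi\|^2,\ \sup_{0<t\le N}\frac{J_{\rm M}(\varphi,t)}t\Big\},
$$
which is finite by (S1). The main task is to prove
$$
\sigma^2\le C(\ell+1)^2\sqrt N\,R_{\rm H}(f,\nu_\ell). \tag{S3}
$$

*Step 1: a function recording the Markovian direction of travel.* Let $P_t$ be the Markovian semigroup. For $1\le T\le N$, define
$$
h=\int_0^T(P_t\varphi-\varphi)\,dt .
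$$
The speeds are bounded and the rates are locally Lipschitz. By Duhamel's formula and Gronwall's inequality, $P_t\varphi$ is therefore Lipschitz in $(t,x)$ for $t\le T$, has uniformly bounded support, and solves the backward equation almost everywhere. Hence $h$ is Lipschitz with compact support, and
$$
\mathcal Lh=P_T\varphi-\varphi-T\,v\cdot\nabla\varphi .
$$
Jensen's inequality gives $\|P_t\varphi-\varphi\|^2\le J_{\rm M}(\varphi,t)\le\sigma^2t$, so
$$
\|h\|\le\sigma T^{3/2},\qquad\|\mathcal Lh\|\le2\sigma T .
$$
By (S2), adding a function of $x$ does not change $\mathcal E$. Since $\langle\varphi,\varphi-P_T\varphi\rangle=J_{\rm M}(\varphi,T)/2$,
$$
\mathcal E(h)=\mathcal E(h+T\varphi)=\langle h+T\varphi,\ \varphi-P_T\varphi\rangle\le2\sigma^2T^2 .
$$
Finally, (S2) and $\langle\varphi,v\cdot\nabla\varphi\rangle=0$ give
$$
\tfrac12J_{\rm M}(\varphi,T)=\langle v\cdot\nabla\varphi,h\rangle. \tag{S4}
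$$

*Step 2: decomposition into Hamiltonian frequencies.* Regard $h$ and $\varphi$ as functions of $(x,p)$. Composition with the Hamiltonian flow is a strongly continuous unitary group $e^{t\mathcal A}$, and $\mathcal A\varphi=v\cdot\nabla\varphi$. Lemma 3.1 and Step 1 show that
$$
\|e^{t\mathcal A}h-h\|^2\le B^2t,\qquad B=C\sigma T^{5/4}.
$$
Let $m_g$ be the spectral measure of a function $g$ for the self-adjoint operator $-i\mathcal A$. Then
$$
\int_0^\infty\gamma e^{-\gamma t}\|e^{t\mathcal A}g-g\|^2dt=\int\frac{2\omega^2}{\gamma^2+\omega^2}\,m_g(d\omega).
$$
Taking $g=h$ and $g=\varphi$, we obtain
$$
m_h\{|\omega|>\gamma\}\le\frac{B^2}\gamma,\qquad
\int_{|\omega|\le2\gamma}\omega^2\,m_\varphi(d\omega)\le\tfrac52\gamma^2\bar J_{\rm H}(\varphi,\gamma). \tag{S5}
$$
Set $\gamma_j=2^{-j}$. We split $\langle\mathcal A\varphi,h\rangle$ into spectral bands and apply Cauchy–Schwarz and (S5) on each.

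- The band $|\omega|>1$ contributes at most $B\|\nabla\varphi\|$.
- For $1\le j\le\ell$, the band $\gamma_j<|\omega|\le2\gamma_j$ contributes at most $CB\{\gamma_j\bar J_{\rm H}(\varphi,\gamma_j)\}^{1/2}$.
- The band $|\omega|\le\gamma_\ell$ contributes at most $C\|h\|\gamma_\ell^{1/2}\{\gamma_\ell\bar J_{\rm H}(\varphi,\gamma_\ell)\}^{1/2}$. Here $\|h\|\gamma_\ell^{1/2}\le\sigma T^{5/4}$, because $\gamma_\ell\le T^{-1/2}$.

Together with (S4), this gives
$$
\frac{J_{\rm M}(\varphi,T)}T\le C\sigma N^{1/4}S,\qquad
S:=\|\nabla\varphi\|+\sum_{j=0}^\ell\{\gamma_j\bar J_{\rm H}(\varphi,\gamma_j)\}^{1/2}.
$$
For $t\le1$, (S1) gives $J_{\rm M}(\varphi,t)/t\le\|\nabla\varphi\|^2\le\sigma S$. Hence $\sigma^2\le C\sigma N^{1/4}S$, that is, $\sigma\le CN^{1/4}S$.

*Step 3: return to $f$.* The definition of $\nu_\ell$ gives
$$
R_{\rm H}(f,\nu_\ell)=\frac1{\ell+1}\sum_{j=0}^\ell\gamma_j\bar J_{\rm H}(f,\gamma_j).
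$$
By Lemma S1,
$$
\|f-\varphi\|^2+\|\nabla\varphi\|^2\le C\bar J_{\rm H}(f,1)\le C(\ell+1)R_{\rm H}(f,\nu_\ell). \tag{S6}
$$
We also have $\bar J_{\rm H}(\varphi,\gamma)^{1/2}\le\bar J_{\rm H}(f,\gamma)^{1/2}+2\|f-\varphi\|$ and $\sum_j\gamma_j^{1/2}\le4$. Therefore
$$
S\le C\sum_{j=0}^\ell\{\gamma_j\bar J_{\rm H}(f,\gamma_j)\}^{1/2}\le C(\ell+1)R_{\rm H}(f,\nu_\ell)^{1/2},
$$
which proves (S3).

*Step 4: conclusions.* For Theorem 3.2, take $N=T$. Then $J_{\rm M}(f,T)\le2\sigma^2T+8\|f-\varphi\|^2$, and (S3) and (S6) finish the proof.

For Theorem 3.3, we may assume $N_{\rm M}<\infty$. Choose $\nu$ with $\tau_{\rm M}(\nu)\le N_{\rm M}$. Then some $t>0$ satisfies $J_{\rm M}(\varphi,t)/t\ge2\operatorname{Var}\varphi/N_{\rm M}$, and (S1) forces $t\le2N_{\rm M}$. With $N=2N_{\rm M}$ we obtain $2\operatorname{Var}\varphi\le N_{\rm M}\sigma^2$, and so
$$
\operatorname{Var}f\le N_{\rm M}\sigma^2+2\|f-\varphi\|^2\le C(\ell+1)^2N_{\rm M}^{3/2}R_{\rm H}(f,\nu_\ell).
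$$
This is the stated bound on $\tau_{\rm H}(\nu_\ell)$. The smallest admissible $\ell$ gives (1).

For (2), the geometric mean of the bounds in (S1) gives $R_{\rm H}(\varphi,\nu)\le2\|\nabla\varphi\|(\operatorname{Var}\varphi)^{1/2}$ for every $\nu$. Hence $\operatorname{Var}\varphi\le\tau_{\rm H}^2\|\nabla\varphi\|^2$. Lemma S1 now yields
$$
\operatorname{Var}f\le2\|f-\varphi\|^2+2\tau_{\rm H}^2\|\nabla\varphi\|^2\le CN_{\rm H}^2\,\bar J_{\rm M}(f,1).
$$
Exponential durations of mean one thus give $\tau_{\rm M}\le CN_{\rm H}^2$. ∎

## S2 Proof of Lemmas 3.1 and S1

The first proof converts an $L^1$ estimate into an $L^2$ estimate by passing to a signed square, a device familiar from proofs of Cheeger's inequality.

*Proof of Lemma 3.1.* Take $\Lambda=1$ and set $g=h|h|$. Extend $g(x,\cdot)$ multilinearly to $[-1,1]^d$. Let $v_i^\epsilon=\max\{-1,\min\{1,p_i/\epsilon\}\}$ and $g^\epsilon(x,p)=g(x,v^\epsilon)$.

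The function $g^\epsilon$ is absolutely continuous along Hamiltonian trajectories. By stationarity and Fubini's theorem, almost every trajectory is at a point of differentiability of $g^\epsilon$ at almost every time. The chain rule gives
$$
\mathbb E\big|g^\epsilon(x_t,p_t)-g^\epsilon(x_0,p_0)\big|
\le t\,\mathbb E\Big[|v\cdot\nabla_xg(x,v^\epsilon)|+\sum_i|\partial_iU|\frac{\mathbf 1\{|p_i|\le\epsilon\}}\epsilon\,|\partial_{v_i}g(x,v^\epsilon)|\Big].
$$
The factor $\partial_{v_i}g(x,v^\epsilon)$ does not depend on $p_i$, and $\epsilon^{-1}\mathbb P(|p_i|\le\epsilon)\to1$. By dominated convergence,
$$
\mathbb E|g(x_t,v_t)-g(x_0,v_0)|\le t\,\mathbb E\Big[|v\cdot\nabla g|+\tfrac12\sum_i|\partial_iU||D_ig|\Big]. \tag{S7}
$$
We next use the pointwise bounds
$$
|v\cdot\nabla g|\le2|h|\Big(|\mathcal Lh|+\sum_i|\partial_iU||D_ih|\Big),\qquad
|D_ig|\le(|h|+|h+D_ih|)\,|D_ih|,
$$
and the inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$. Symmetry under flipping $v_i$, Cauchy–Schwarz and (S2) turn (S7) into
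$$
\mathbb E[h(x_t,v_t)-h(x_0,v_0)]^2\le t\Big(4\|h\|\|\mathcal Lh\|+12\big\{\mathbb E[|\nabla U|_1h^2]\;\mathcal E(h)\big\}^{1/2}\Big). \tag{S8}
$$
This proves the lemma under (A).

Under (B), let $\psi=\sum_iv_i\tanh(\partial_iU)$ and $\lambda_i^*=[-v_i\partial_iU]^+$. The formal adjoint of $\mathcal L$ is $\mathcal L^*=-v\cdot\nabla+\sum_i\lambda_i^*D_i$. Since $|v\cdot\nabla\psi|\le|\nabla^2U\,v|_1\le d$ and $a\tanh a\ge|a|-1$,
$$
\mathcal L^*\psi\ge2\sum_i\lambda_i^*-3d .
$$
On the other hand, $|\psi|\le d$ and $\mathcal L(h^2)=2h\mathcal Lh+\sum_i\lambda_i(D_ih)^2$, so
$$
\mathbb E[h^2\mathcal L^*\psi]=\mathbb E[\psi\,\mathcal L(h^2)]\le4d\|h\|\|\mathcal Lh\|.
$$
Flipping $v_i$ also shows that $\sum_i\mathbb E[\lambda_ih^2]\le2\sum_i\mathbb E[\lambda_i^*h^2]+4\mathcal E(h)$. As $|\partial_iU|=\lambda_i+\lambda_i^*$ and $\mathcal E(h)\le\|h\|\|\mathcal Lh\|$, we conclude that
$$
\mathbb E[|\nabla U|_1h^2]\le Cd\,\big(\|h\|^2+\|h\|\|\mathcal Lh\|\big).
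$$
Substituting in (S8), and using $\mathcal E(h)\le\|h\|\|\mathcal Lh\|$ once more, completes the proof. ∎

The same smoothing bounds the number $M_t$ of Hamiltonian switches in $[0,t]$. The total variation of $v_i^\epsilon$ has mean at most $t\,\mathbb E|\partial_iU|$, and its lower limit as $\epsilon\to0$ is at least twice the number of sign changes of $p_i$. By Fatou's lemma,
$$
\mathbb EM_t\le\tfrac t2\,\mathbb E|\nabla U|_1. \tag{S9}
$$
The right side is exactly the mean number of Markovian switches.

*Proof of Lemma S1.* Let $z_t$ be the state of either stationary zigzag, $\mathcal G$ its generator, and $T$ an independent exponential time of rate $\gamma$. For $\Psi$ in the domain of $\mathcal G$, Dynkin's formula gives $\mathbb E[(\gamma\Psi-\mathcal G\Psi)(z_T)\mid z_0]=\gamma\Psi(z_0)$. Hence
$$
-\langle f,\mathcal G\Psi\rangle=\mathbb E\big[\{f(x_T)-f(x_0)\}(\gamma\Psi-\mathcal G\Psi)(z_T)\big]
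\le\bar J(f,\gamma)^{1/2}\,\|\gamma\Psi-\mathcal G\Psi\|. \tag{S10}
$$
Choose $\Psi=p\cdot\nabla\varphi$ in the Hamiltonian case and $\Psi=v\cdot\nabla\varphi$ in the Markovian case. Then
$$
\begin{aligned}
\mathcal A(p\cdot\nabla\varphi)&=v^\top\nabla^2\varphi\,p-\nabla U\cdot\nabla\varphi,\\
\mathcal L(v\cdot\nabla\varphi)&=v^\top\nabla^2\varphi\,v-\nabla U\cdot\nabla\varphi-\sum_iv_i|\partial_iU|\partial_i\varphi .
\end{aligned}\tag{S11}
$$
Both expressions have conditional mean $\Delta_U\varphi$ given $x$. The two quadratic forms have conditional variance at most $3|\nabla^2\varphi|^2$, in the Frobenius norm.

We claim that in each case of the lemma,
$$
\|\gamma\Psi-\mathcal G\Psi\|\le C\big(\|\Delta_U\varphi\|+\gamma\|\nabla\varphi\|\big). \tag{S12}
$$
We first bound $\|\nabla^2\varphi\|$ by the right side. Under (A), this follows from the integration by parts identity
$$
\|\nabla^2\varphi\|^2=\langle\Delta\varphi,\Delta_U\varphi\rangle+\mathbb E[\nabla U^\top\nabla^2\varphi\,\nabla\varphi]
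$$
and from $\|\Delta\varphi\|\le\|\Delta_U\varphi\|+\Lambda\|\nabla\varphi\|$. Under (B) or convexity, it follows from Bochner's identity
$$
\|\nabla^2\varphi\|^2=\|\Delta_U\varphi\|^2-\mathbb E[\nabla\varphi^\top\nabla^2U\,\nabla\varphi].
$$
It remains to treat the last sum in (S11), whose squared norm is $\sum_i\|\partial_iU\,\partial_i\varphi\|^2$. Under (A), this is at most $\Lambda^2\|\nabla\varphi\|^2$. Under (B), the identity $\mathbb E[(\partial_iU)^2g^2]=\mathbb E[g^2\partial_i^2U+2g\,\partial_ig\,\partial_iU]$ with $g=\partial_i\varphi$ bounds it by $2\Lambda^2\|\nabla\varphi\|^2+4\|\nabla^2\varphi\|^2$. This proves (S12).

Let $Q$ be the left side of the inequality in the lemma. Then $-\langle f,\mathcal G\Psi\rangle=-\langle f,\Delta_U\varphi\rangle=\gamma^2Q$, while the right side of (S12) is at most $C\gamma^2Q^{1/2}$. Inequality (S10) gives $Q\le C\bar J(f,\gamma)$. ∎

## S3 Proof of Theorem 4.1

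In this section $a\lesssim b$ means $a\le Cn^Cb$. A quantity is *negligible* if it is $O(K^{-m})$ for every $m$; the choice of $n$ makes $e^{-cn}$ negligible. We write $v$ for the velocity of $x$, and $u$ and $q$ for the velocity and momentum of $y$. Then $\dot\theta=\bar v:=K^{-1}\sum_iv_i$. Primes on $s$ and $\kappa$ denote derivatives in $\theta$.

### S3.1 Properties of the target

The marginal potential of $x$ is the convex function $U_0(x)=\sum_i\sqrt{1+(x_i/K)^2}$. In particular, $\operatorname{Var}\theta$ is a constant multiple of $K$. Put
$$
F=\sum_j\partial_\theta W(y_j,\theta)+n(\log Z)'(\theta),
$$
so that $\partial_{x_i}U=\partial_iU_0+F/K$ and $\mathbb E[F\mid x]=0$. The definition of $W$ gives
$$
\min\{|z|,n\}\le\operatorname{sign}(z)\,\partial_zW\le16n,\qquad|\partial_\theta W|\le Cn^2 .
$$
Hence $|\partial_{x_i}U|\le Cn^3/K$, and (A) holds with $\Lambda=Cn^3$.

The standing assumption holds as well. The zero set of $\partial_{y_j}U$ is a hyperplane. The function $\partial_{x_i}U$ has a strictly positive derivative in the direction $e_i-e_{i'}$ for $i'\ne i$, so its zero set is a hypersurface.

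For $|z|\le n$ we have $W=\kappa z^2/2$, and for $|z|\ge n$ we have $W\ge n|z|/2$. The conditional law of $y_j$ therefore agrees with $\mathcal N(0,1/\kappa)$ up to negligible errors, uniformly in $\theta$, in total variation and in each fixed moment.

We also need a Poincaré inequality. Suppose that $V$ is even and increasing on $[0,\infty)$, with $V'\ge1/2$ on $[1,\infty)$. Then $\int_z^\infty e^{-V}\le3e^{-V(z)}$ for $z\ge0$. Integration by parts and Cauchy–Schwarz give
$$
\int\{g-g(0)\}^2e^{-V}\le36\int(g')^2e^{-V}. \tag{S13}
$$
By tensorization, the law of $y$ given $x$ has Poincaré constant at most $36$, and the law of $x$ has Poincaré constant at most $36K^2$.

### S3.2 Hamiltonian zigzag is trapped

*Step 1: a typical trajectory.* Let $H=|q|_1+\kappa(\theta)|y|^2/2$. Call a state *typical* if
$$
|H-3n/2|\le n/100\qquad\text{and}\qquad|\bar v|\le nK^{-1/2}.
$$
Up to a negligible error in total variation, $H$ has the Gamma distribution with shape $3n/2$. By Chernoff's and Hoeffding's inequalities, atypical states have negligible probability.

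Let $\Omega$ be the event that the trajectory spends a total time at most $1/K$ in atypical states during $[-K^2,K^2]$. By stationarity and Markov's inequality, $\mathbb P(\Omega^c)$ is negligible.

As long as $H\le2n$, we have $|y|_\infty\le2\sqrt n<n$. The potential is then quadratic in $y$, and
$$
\dot H=\tfrac12\kappa'(\theta)\,\bar v\,|y|^2,\qquad|\dot H|\le Cn .
$$
On $\Omega$, every time in $[-K^2,K^2]$ is within $2/K$ of a typical time. It follows that $H\le2n$ throughout this interval. We work on $\Omega$ until Step 4.

*Step 2: the adiabatic invariant.* Write $s_t=s(\theta_t)$ and $G=y\cdot q$, so that $|G|\le2n^2$. For almost every $t\in[-K^2,K^2]$,
$$
\dot G=|q|_1-\kappa|y|^2=H-\tfrac32\kappa|y|^2,\qquad
\dot H=-\tfrac32\,\frac{\dot s}s\,\kappa|y|^2 .
$$
These combine into the exact identity $\frac{d}{dt}(sH)=\dot s\,\dot G$. Suppose that $[a,b]$ contains finitely many switches, none of them at an endpoint. Integration by parts gives
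$$
\big[sH\big]_a^b=\big[\dot sG\big]_a^b-\int_a^bG\,d\dot s. \tag{S14}
$$
Since $\dot s=s'(\theta)\bar v$, and one switch changes $\bar v$ by at most $2/K$, the total variation of $\dot s$ satisfies
$$
\mathrm{TV}_{[a,b]}(\dot s)\le\int_a^b\bar v^2\,dt+\frac2K\,\#\{\text{switches in }[a,b]\}. \tag{S15}
$$

*Step 3: the price of crossing a period.* Suppose that $\theta$ changes by $2\pi$ over a subinterval of $[-K^2,K^2]$ with finitely many switches. Then $s$ takes both values $1$ and $1/2$ there. Within the subinterval, choose two typical non-switching times, one within $2/K$ of each of these instants.

For large $K$, the values of $sH$ at the chosen times differ by at least $n/2$. The boundary term on the right of (S14) is at most $4n^3K^{-1/2}\le n/4$ in absolute value. Since $|G|\le2n^2$, the total variation of $\dot s$ over the subinterval is at least $1/(8n)$.

Now let $|t|\le K^2$, and suppose that the number $M$ of switches between $0$ and $t$ is finite. The coordinate $y_1$ moves at unit speed inside $[-n,n]$, so
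$$
|t|\le2n(1+M). \tag{S16}
$$
Between times $0$ and $t$, the integral of $\bar v^2$ is at most $(n^2|t|+1)/K$, and that of $|\bar v|$ is at most $n|t|K^{-1/2}+1/K$.

Put $\delta=|\theta_t-\theta_0|$. The trajectory makes at least $\lfloor\delta/2\pi\rfloor$ crossings over non-overlapping time intervals. Adding up their prices and using (S15) and (S16) gives the first bound below. The second follows from the integral of $|\bar v|$:
$$
\delta\le2\pi+\frac{Cn^4(1+M)}K,\qquad\delta\le\frac{Cn^2(1+M)}{\sqrt K}. \tag{S17}
$$
On $\Omega$ these bounds hold for all $|t|\le K^2$ simultaneously. They are trivial if $M=\infty$.

*Step 4: an arbitrary integration time.* Let $t$ be chosen as in part 3. Both endpoints have law $\pi$. By Bernstein's inequality, $\delta\le2n\sqrt K$ except with negligible probability. When this bound and $\Omega$ both hold, we claim that
$$
\delta^2\le Cn^5K^{-1/2}(1+M).
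$$
There are three cases.

- If $|t|\le K^2$ and $\delta\le4\pi$, multiply the second bound in (S17) by $4\pi$.
- If $|t|\le K^2$ and $\delta>4\pi$, the first bound gives $\delta\le Cn^4(1+M)/K$. Multiply it by $\delta\le2n\sqrt K$.
- If $|t|>K^2$, then (S16) at time $\pm K^2$ gives $1+M\ge K^2/(2n)$, while $\delta^2\le4n^2K$.

Since $\mathbb E\delta^4\le CK^2$, the exceptional events contribute a negligible amount by Cauchy–Schwarz. Thus
$$
\mathbb E(\theta_t-\theta_0)^2\lesssim K^{-1/2}\,\mathbb E(1+M).
$$
Dividing by $2\operatorname{Var}\theta$ proves part 3.

For deterministic $t\ge1$, this estimate and (S9) give $J_{\rm H}(\theta,t)\lesssim tK^{-1/2}$. For $t\le1$, (S1) gives $J_{\rm H}(\theta,t)\le t^2/K$. Hence $R_{\rm H}(\theta,\nu)\lesssim K^{-1/2}$ for every $\nu$, which proves part 2.

### S3.3 Markovian zigzag is ballistic

*Step 1: averaging out the force.* Let $\mathcal L_y$ be the Markovian generator acting on $(y,u)$ with $\theta$ held fixed. For functions $a,b$ of a single coordinate $y_j$,
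$$
\mathcal L_y(a+u_jb)=(\partial_zb-b\,\partial_zW)+u_j(\partial_za-b\,|\partial_zW|).
$$
Define
$$
\chi=-\sum_j\Big(\frac{\kappa'}6|y_j|^3+\frac{\kappa'}{2\kappa}u_jy_j\Big).
$$
On $\{|y|_\infty\le n\}$, the preceding formula gives $\mathcal L_y\chi=\frac{\kappa'}2\sum_j(y_j^2-1/\kappa)$, which differs from $F$ by a negligible amount. Off this set, both $\mathcal L_y\chi$ and $F$ are bounded by polynomials in $n$ and $|y|$.

The remainder $r=\mathcal L_y\chi-F$ therefore has $\mathbb E[r^2\mid x]$ negligible, uniformly in $x$. It also has $\mathbb E[r\mid x]=0$, because $\mathcal L_y$ preserves the conditional law of $(y,u)$. The conditional second moments of $\chi$ and $\partial_\theta\chi$ are $\lesssim1$.

*Step 2: functions of $x$.* Let $\varphi\in C_c^\infty(\mathbb R^K)$, and define
$$
g=\varphi-K^2\Delta_{U_0}\varphi,\qquad\zeta=\frac1K\sum_i\partial_i\varphi,\qquad\Psi=v\cdot\nabla\varphi+\chi\zeta .
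$$
The function $\Psi$ is $C^1$, and it and its gradient grow polynomially. Since speeds and rates are bounded, (S10) applies. The term $-F\zeta$ arising from (S11) is cancelled by the corrector $\chi\zeta$, leaving
$$
\mathcal L\Psi=v^\top\nabla^2\varphi\,v-\nabla U_0\cdot\nabla\varphi-\sum_iv_i|\partial_{x_i}U|\,\partial_i\varphi+\bar v\,\zeta\,\partial_\theta\chi+\chi\,v\cdot\nabla\zeta+r\zeta .
$$
Its conditional mean given $x$ is $\Delta_{U_0}\varphi$.

We bound the terms in turn. Convexity of $U_0$ gives $\|\nabla^2\varphi\|\le\|\Delta_{U_0}\varphi\|$, so the first two together have norm at most $C\|\Delta_{U_0}\varphi\|$. For the others, recall that $v$ is independent of $(x,y,u)$ and that
$$
|\partial_{x_i}U|\lesssim K^{-1},\qquad\|\bar v\|=K^{-1/2},\qquad|\zeta|\le K^{-1/2}|\nabla\varphi|,\qquad|\nabla\zeta|\le K^{-1/2}|\nabla^2\varphi| .
$$
The third, fourth and sixth terms thus have norm $\lesssim K^{-1}\|\nabla\varphi\|$, and the fifth has norm $\lesssim\|\Delta_{U_0}\varphi\|$. Also $\|\Psi\|\lesssim\|\nabla\varphi\|$.

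With $Q=\|g-\varphi\|^2+K^2\|\nabla\varphi\|^2$, we have shown that
$$
-\langle g,\mathcal L\Psi\rangle=K^{-2}Q,\qquad\|K^{-1}\Psi-\mathcal L\Psi\|\lesssim K^{-2}Q^{1/2}.
$$
Inequality (S10) gives $Q\lesssim\bar J_{\rm M}(g,1/K)$, and the Poincaré inequality for $x$ gives $\operatorname{Var}g\le CQ$. By density,
$$
\operatorname{Var}g\lesssim\bar J_{\rm M}(g,1/K)\qquad\text{for all square-integrable }g(x). \tag{S18}
$$

*Step 3: all observables.* Let $f=\varphi-\Lambda^{-2}\Delta_U\varphi$ with $\varphi\in C_c^\infty(\mathbb R^{K+n})$, and put $g=\mathbb E[f\mid x]$. The conditional Poincaré inequality and Lemma S1 give
$$
\|f-g\|\le\|f-\varphi\|+6\|\nabla_y\varphi\|\lesssim\bar J_{\rm M}(f,\Lambda)^{1/2}.
$$
Combining this with (S18) and with $\bar J_{\rm M}(g,1/K)\le2\bar J_{\rm M}(f,1/K)+8\|f-g\|^2$, we obtain
$$
\operatorname{Var}f=\|f-g\|^2+\operatorname{Var}g\lesssim\bar J_{\rm M}(f,\Lambda)+\bar J_{\rm M}(f,1/K).
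$$
This extends to all $f\in L^2(\pi)$ by density. The equal mixture of exponential durations with rates $\Lambda$ and $1/K$ has mean at most $K$, so $\tau_{\rm M}\lesssim K$. This proves part 1. ∎

## S4 Proof of Proposition 4.2

The Hessian of $U$ is positive definite, which gives the standing assumption, and $|\partial_iU|\le2$. Under $\pi$, the variables $\xi=x_1-x_2$ and $X=x_1+x_2$ are independent. By (S13), $\pi$ has Poincaré constant at most $CK^2$. The convex case of Lemma S1 with $\gamma=1/K$ then gives $\operatorname{Var}f\le C\bar J_{\rm H}(f,1/K)$ for all $f$. Hence $\tau_{\rm H}\le CK$.

For Markovian zigzag, let $\Psi=X+v_1+v_2$. Since $\mathcal Lv_i=-\partial_iU-v_i|\partial_iU|$,
$$
\mathcal L\Psi=\sum_{i=1}^2v_i(1-|\partial_iU|)-(\partial_1U+\partial_2U).
$$
We have $|\partial_1U+\partial_2U|\le2/K$ and $\big|1-|\partial_iU|\big|\le\min\{1,K^{-4}\xi^{-2}\}+1/K$. The density of $\xi$ is bounded uniformly in $K$, so $\|\mathcal L\Psi\|\le C/K$.

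The Dynkin martingale of $\Psi$ has jumps of size two occurring at rate at most four. It follows that
$$
J_{\rm M}(X,t)\le C(1+t+t^2/K^2),
$$
which is at most $Ct$ for $1\le t\le K^2$. Since $\operatorname{Var}X$ is a constant multiple of $K^2$, (S1) gives the same bound for all other $t$. Therefore $R_{\rm M}(X,\nu)\le C$ for every $\nu$, and $\tau_{\rm M}\ge cK^2$. ∎
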